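\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\THM}{\ensuremath{\mathrm{THMM}_s}}
\newcommand{\DAV}{\ensuremath{\mathrm{D}_s}}

\title{Evaluability of paired comparison data with three or more options:
A cycle condition and sharp worst-case bounds for the estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic paired comparison models with any number $s\ge3$ of ordered
options: Thurstone motivated models with a smooth, symmetric, strictly
log-concave density, and the $s$-option form of Davidson's model. The strengths
and the boundaries of the options are all estimated by maximum likelihood. For
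$s=3$, Gyarmati, Mih\'alyk\'o, Orb\'an-Mih\'alyk\'o and Mih\'alyk\'o
characterized the data for which the estimate exists and is unique. We extend
their theorem to every $s$ and make it quantitative. Their single cycle is
replaced by at most $r=\lfloor (s-1)/2\rfloor$ cycles, and fewer do not suffice
in general. Whenever the condition holds, the estimate lies in an explicit box.
For fixed $s$, with $n$ objects and $N$ decisions, and with $n$ and $N/n$ large
enough, the largest possible boundary estimate has exact order $n^{r}q(N/n)$, and
the largest possible difference of estimated strengths has exact order
$n^{r+1}q(N/n)$. Here $q$ describes the tail of the model; for Gaussian noise,
$q(y)=\sqrt{2\log y}$. The constants depend only on $s$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In surveys, sensory tests and sports, objects are often judged two at a time, and
the verdict is graded: `much worse', `worse', `equal', `better', `much better'.
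A review of applications and methods is given in \cite{CATTELAN}.

The stochastic treatment of such data goes back to Thurstone \cite{THURSTONE} and
to Bradley and Terry \cite{BT}, who allowed two options. Ties were added by Rao
and Kupper \cite{RAO} and, in a different way, by Davidson \cite{DAVIDSON}.
Agresti \cite{AGRESTI} treated both constructions with any number of options. The
parameters are usually estimated by numerical maximization of the likelihood. One
therefore needs to know whether there is exactly one maximizer, in which case the
data are called \emph{evaluable}, and where it can lie.

For the two-option Bradley--Terry model, evaluability means strong connectivity
of the graph of wins \cite{FORD}. Sufficient conditions for more options are
given in \cite{DAVIDSON,OMK}. Gyarmati, Mih\'alyk\'o, Orb\'an-Mih\'alyk\'o and
Mih\'alyk\'o \cite{GMOM} found the exact graph condition for three options, and
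asked for its counterpart for more than three. In regression theory, existence is
described by systems of linear inequalities \cite{SB,KAUFMANN}. The most general
result of this kind known to us is the overlap criterion of Sablica, Hornik and
Rusch \cite{SHR}. For binomial and Poisson regression, Kosmidis \cite{KOSMIDIS}
decides by linear programming which combinations of the parameters have finite
estimates.

These theorems tell finite estimates from infinite ones, but they do not say how
large a finite estimate can be. Error bounds such as those of \cite{HAN,YANG}
hold with high probability for data drawn from the model, and not for every
evaluable data set. The closest deterministic results we know are the diameter
bounds of \cite{SV,BLNW}. They concern approximate optimizers of log-sum-exp
functions, a form that Thurstone motivated likelihoods do not have in general.

In this paper we give the graph condition for every $s\ge3$, and we prove that it
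confines the estimate to an explicit box. For fixed $s$, the box has the best
possible order as soon as the number of objects and the number of decisions per
object are large enough. The graph condition comes from combining the overlap
principle with linear programming duality and the shortest path argument of
\cite{GMOM}. Our main contribution is the pair of matching bounds, which to our
knowledge is new for three options as well.

Section~\ref{sec:models} defines the models. Section~\ref{sec:cond} recalls the
known conditions and states the main theorem. Section~\ref{sec:eff} shows that
neither the order of the bounds nor the number of cycles can be reduced.
Section~\ref{sec:summary} is a summary, and the proofs are in the Appendix.

\section{The investigated models}\label{sec:models}
There are $n\ge2$ objects and $s\ge3$ options, numbered from the least favourable
to the most favourable. Put
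\[
r=\lfloor (s-1)/2\rfloor,\qquad \kappa=n+r-1 .
\]
The parameter is $\theta=(m,d)\in\R^{\kappa}$. It consists of the strengths
$m_1=0,m_2,\dots,m_n$ and the boundaries $d_1,\dots,d_r$. We write $d_0=0$,
$d_{-l}=-d_l$ and $g_l=d_l-d_{l-1}$ for $l=1,\dots,r$. The cut points are
\begin{equation}\label{eq:cuts}
(t_1,\dots,t_{s-1})=
\begin{cases}
(d_{-r},\dots,d_{-1},d_1,\dots,d_r)&\text{if $s$ is odd},\\
(d_{-r},\dots,d_{-1},d_0,d_1,\dots,d_r)&\text{if $s$ is even},
\end{cases}
\end{equation}
together with $t_0=-\infty$ and $t_s=\infty$.

Let $A_{i,j,k}$ count the decisions in which $i$, compared to $j$, received
option $k$. A decision can be read from either side, so
$A_{i,j,k}=A_{j,i,s+1-k}$. The number of decisions and the log-likelihood are
\[
N=\sum_{i<j}\sum_{k=1}^sA_{i,j,k},\qquad
\ell(\theta)=\sum_{i<j}\sum_{k=1}^sA_{i,j,k}\log p_{i,j,k}(\theta),
\]
where the probabilities $p_{i,j,k}=p_{j,i,s+1-k}$ are given below. The data are
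evaluable if $\ell$ attains its maximum at exactly one point
$\widehat\theta=(\widehat m,\widehat d)$ of the parameter set.

\subsection{Thurstone motivated models (\texorpdfstring{\THM}{THMMs})}
Let $\mathbb F$ be the set of distribution functions whose density $f$ is
positive, even, continuously differentiable and strictly log-concave. It contains
the class used in \cite{GMOM}. For $F\in\mathbb F$, the model \THM{} is
\[
p_{i,j,k}=F\bigl(t_k-(m_i-m_j)\bigr)-F\bigl(t_{k-1}-(m_i-m_j)\bigr),
\qquad 0<d_1<\dots<d_r .
\]
For $y\ge1$, define $q(y)\ge0$ by
\begin{equation}\label{eq:q}
f(q(y))=f(0)/y .
\end{equation}
For the standard Gaussian distribution, $q(y)=\sqrt{2\log y}$. For the logistic
distribution, $q(y)=2\operatorname{arcosh}\sqrt y\le\log(4y)$. The function
$V(x)=\log(f(0)/f(x))$ is even and strictly convex, $V(0)=0$ and
$V(q(y))=\log y$. Consequently
\begin{equation}\label{eq:qpower}
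q(y^a)\le a\,q(y)\qquad(a\ge1).
\end{equation}

\subsection{Davidson's model (\texorpdfstring{\DAV}{Ds})}
The $s$-option form of Davidson's model is the adjacent-categories model
\cite{AGRESTI}:
\[
p_{i,j,k}=\frac{e^{\eta_{i,j,k}}}{\sum_{a=1}^se^{\eta_{i,j,a}}},\qquad
\eta_{i,j,k}=\sum_{h=1}^{k-1}(m_i-m_j-t_h).
\]
Here $\theta$ ranges over all of $\R^\kappa$, so the boundaries need not be
ordered. For $s=3$, the substitution $\pi_i=e^{2m_i}$, $\nu=e^{d_1}$ gives
probabilities proportional to $\pi_j$, $\nu\sqrt{\pi_i\pi_j}$, $\pi_i$, as in
\cite{DAVIDSON}. In \DAV{} we set $q(y)=\log y$, so \eqref{eq:qpower} remains
true.

\section{Conditions of existence and uniqueness, and the location of the
maximizer}\label{sec:cond}

\subsection{Previously known conditions}
For $s=3$, the theorem of \cite{GMOM} states that in both models the data are
evaluable exactly when three requirements are met. Some decision is `equal'. The
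graph with a one-way edge for each `better' decision and a two-way edge for each
`equal' decision is strongly connected. Finally, some directed cycle of this graph
uses more `better' edges than `equal' edges.

The criteria of \cite{SB,KAUFMANN,SHR} attach linear forms in the parameter to the
observations. They require \emph{overlap}: every nonzero identifiable direction
must make one of the forms negative. This is tested by a linear program, and it
does not refer to a graph. In our models the forms are the slacks defined next.

\subsection{The main result: evaluability and explicit bounds in
\texorpdfstring{\THM{} and \DAV}{THMMs and Ds}}
\begin{definition}[graph $G$]
The nodes of $G$ are the objects. For every $(i,j,k)$ with $k\ge2$ and
$A_{i,j,k}>0$, there is a directed edge $e$ from $i$ to $j$. Its \emph{label} is
the index $\lambda$ for which $t_{k-1}$ is $d_\lambda$ in \eqref{eq:cuts}. Its
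\emph{slack} is the linear form
\[
z_e(\theta)=m_i-m_j-d_\lambda .
\]
\end{definition}
A decision with an extreme option gives one edge, which has label $r$ and points
from the winner to the loser. Any other decision gives two opposite edges, called
\emph{partners}. Parallel edges with different labels are kept distinct.

\begin{definition}[balance]
The balance of a directed cycle $C$ of $G$ is the vector $b(C)\in\Z^r$ with
coordinates
\[
b_l(C)=\#\{\text{edges of $C$ with label}\ge l\}
      -\#\{\text{edges of $C$ with label}\le -l\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $s\ge3$. Consider \THM{} with $F\in\mathbb F$, or \DAV.

\smallskip\noindent
{\rm(i)} The data are evaluable if and only if the following conditions hold.
\begin{description}
\item[A] For each $k=2,\dots,s-1$ there is a pair $(i,j)$ with $A_{i,j,k}>0$.
\item[B] The graph $G$ is strongly connected.
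\item[C] There are directed cycles $C_1,\dots,C_J$ with $J\le r$, and positive
integers $y_1,\dots,y_J$, such that every coordinate of
$y_1b(C_1)+\dots+y_Jb(C_J)$ is positive.
\end{description}
{\rm(ii)} If they hold, then
\begin{equation}\label{eq:upper}
\max_l|\widehat d_l|\le n^{r-1}R,\qquad
\max_{i,j}|\widehat m_i-\widehat m_j|\le n^{r}R,
\end{equation}
where
\[
R=\begin{cases}
\kappa\, q(1+N/\kappa)&\text{in \THM},\\[2pt]
((s-1)!)^{r}\,\kappa\,\log\bigl(1+(s-1)N/\kappa\bigr)&\text{in \DAV}.
\end{cases}
\]
\end{theorem}

For $s=3$, `better' edges have label $1$ and `equal' edges have label $-1$, so
part (i) is the theorem of \cite{GMOM}. Part (ii) adds that in every three-option
Thurstone motivated model, every evaluable data set satisfies
\[
\widehat d_1\le n\,q(1+N/n),\qquad
|\widehat m_i-\widehat m_j|\le n^2q(1+N/n).
\]
For $s=4$, Condition C still asks for a single cycle. For $s=5,6$ it asks either
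for one cycle with two positive coordinates, or for two cycles with balances
$(a,-b)$ and $(-b',a')$, where $a,a'>0$, $b,b'\ge0$ and $aa'>bb'$. Families of
cycles play a similar role in Doignon's work on semiorders with several thresholds
\cite{DOIGNON}, and in the theory of periodic graphs \cite{CM}.

Theorem~\ref{thm:main} is proved in Appendices \ref{app:suff}--\ref{app:upper}.

\section{Efficiency of the bounds and of the condition}\label{sec:eff}
The powers of $n$ in \eqref{eq:upper} cannot be lowered. One data set shows this
for all the models at once.

\begin{theorem}\label{thm:sharp}
For every $s\ge3$ there is a constant $K_s\ge s$ with the following property. Let
$n\ge72r+17$, $N\ge K_sn$ and $T=\lfloor (n-1)/(18r+4)\rfloor$. Then there is an
evaluable data set with $n$ objects and $N$ decisions for which
\[
\widehat d_r\ge\tfrac15\,T^{r}q(N/n),\qquad
\max_{i,j}|\widehat m_i-\widehat m_j|\ge\tfrac15\,T^{r+1}q(N/n)
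\]
holds in \THM{} for every $F\in\mathbb F$, and also in \DAV.
\end{theorem}

If $N\ge sn$, then $1+(s-1)N/\kappa\le(N/n)^2$. Hence \eqref{eq:qpower} and the
two theorems give the following.

\begin{corollary}\label{cor:order}
Let $n\ge72r+17$ and $N\ge K_sn$. In \THM{} with $F\in\mathbb F$ and in \DAV, the
maxima over all evaluable data sets with $n$ objects and $N$ decisions satisfy
\[
\max_A\,\max_l|\widehat d_l|\asymp n^{r}q(N/n),\qquad
\max_A\,\max_{i,j}|\widehat m_i-\widehat m_j|\asymp n^{r+1}q(N/n).
\]
Here $\asymp$ means equality up to positive factors that depend only on $s$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Worst-case orders for Gaussian noise, in the range of
Corollary~\ref{cor:order}. For logistic noise and for \DAV, omit the square
roots.}
\label{tab:orders}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Options&Cycles needed&Largest boundary&Largest strength difference\\\hline
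3, 4&1&$n\sqrt{\log(N/n)}$&$n^2\sqrt{\log(N/n)}$\\\hline
5, 6&2&$n^2\sqrt{\log(N/n)}$&$n^3\sqrt{\log(N/n)}$\\\hline
7, 8&3&$n^3\sqrt{\log(N/n)}$&$n^4\sqrt{\log(N/n)}$\\\hline
\end{tabular}
\end{table}

Thus every two additional options raise the worst case by a factor of order $n$
(Table~\ref{tab:orders}), even when the number of decisions is linear in $n$. For
evaluable data, the numerical search may always be confined to the box
\eqref{eq:upper}. A rule that declares divergence at a cutoff of smaller order
rejects some evaluable data sets.

The next statement shows that Condition C cannot be simplified much either.

\begin{proposition}\label{prop:cycles}
{\rm(i)} For every $s\ge3$ there are evaluable data for which Condition C cannot
be met with fewer than $r$ cycles.

\noindent{\rm(ii)} If the input consists of $s$, $n$ and the list of decisions,
then deciding evaluability is $\mathsf P$-complete under logarithmic-space
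reductions.
\end{proposition}

So, when $s$ is unrestricted, evaluability has no logarithmic-space reduction to a
connectivity test like Ford's, unless $\mathsf{NL}=\mathsf P$.
Theorem~\ref{thm:sharp} and Proposition~\ref{prop:cycles} are proved in
Appendix~\ref{app:sharp}.

\section{Summary}\label{sec:summary}
For every $s\ge3$, the Thurstone motivated models with $F\in\mathbb F$ and
Davidson's model have the same evaluable data sets. These are described by the
options used, by strong connectivity, and by at most $\lfloor(s-1)/2\rfloor$
cycles. This answers the question raised in \cite{GMOM}. The same conditions place
the estimate in an explicit box. For fixed $s$, the order of the box is optimal in
the number of objects, the number of decisions and the noise distribution
simultaneously, provided that $n$ and $N/n$ are large enough.

We have not tried to optimize the dependence of the constants on $s$. The exact
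worst case for very sparse data, $N<K_sn$, also remains to be determined.

\appendix
\section{Appendix}
We first collect some identities. Along a directed cycle the strengths cancel, so
\begin{equation}\label{eq:cycle}
\sum_{e\in C}z_e=-\sum_{l=1}^rb_l(C)\,g_l .
\end{equation}
For a decision $(i,j,k)$ write $p=p_{i,j,k}$, $\eta_a=\eta_{i,j,a}$ and
\[
z=m_i-m_j-t_{k-1},\qquad z'=t_k-(m_i-m_j).
\]
Those of $z,z'$ that are finite are the slacks of the edges of this decision. If
both are finite, their sum is the \emph{width} $t_k-t_{k-1}$. As $k$ runs over
$2,\dots,s-1$, the width runs over $g_1,\dots,g_r$, with $2g_1$ in place of $g_1$
for odd $s$. In \THM,
\begin{equation}\label{eq:pT}
p=F(z)+F(z')-1=\int_{-z'}^{z}f .
\end{equation}
In \DAV,
\begin{equation}\label{eq:pD}
\frac1p=\sum_{a=1}^se^{-(\eta_k-\eta_a)},\qquad
\eta_k-\eta_a=\begin{cases}
\sum_{h=a}^{k-1}(z+t_{k-1}-t_h)&\text{if }a<k,\\[2pt]
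\sum_{h=k}^{a-1}(z'+t_h-t_k)&\text{if }a>k.
\end{cases}
\end{equation}
In particular, $z=\eta_k-\eta_{k-1}$ and $z'=\eta_k-\eta_{k+1}$ when they are
finite. Let $\Phi=F$ in \THM, and $\Phi(x)=1/(1+e^{-x})$ in \DAV. In both models,
\begin{equation}\label{eq:Phi}
p\le\Phi(z_e)\quad\text{for each edge $e$ of the decision.}
\end{equation}
Linear forms such as $z_e$, $g_l$ and $\eta_a$ will be evaluated at arbitrary
vectors of $\R^\kappa$.

\subsection{Sufficiency}\label{app:suff}
Assume A, B and C. We begin with the overlap property.

\begin{lemma}\label{lem:overlap}
For every nonzero $v\in\R^\kappa$ there is an edge $e$ with $z_e(v)<0$.
\end{lemma}
\begin{proof}
Suppose that all slacks are nonnegative at $v=(m,d)$. By A, every width is a sum
of two slacks, so all $g_l\ge0$. Add the identities \eqref{eq:cycle} for the
cycles of Condition C, with weights $y_1,\dots,y_J$. The left side is nonnegative,
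while on the right every $g_l$ has a negative coefficient. Hence $d=0$. Now
$m_i\ge m_j$ on every edge $i\to j$. By B, $m$ is constant, so $m=0$.
\end{proof}

By compactness of the unit sphere, $\min_ez_e(\theta)\le-c\|\theta\|$ for some
$c>0$ and all $\theta$. All terms of $\ell$ are nonpositive, so \eqref{eq:Phi}
gives
\begin{equation}\label{eq:coercive}
\ell(\theta)\le\log\Phi(-c\|\theta\|)\longrightarrow-\infty
\qquad(\|\theta\|\to\infty).
\end{equation}
This step is the standard one; compare \cite{SHR}.

\subsubsection{Thurstone motivated models}
A decision with a non-extreme option has $p\le f(0)(t_k-t_{k-1})$. By A, all $g_l$
are therefore bounded away from zero on each set $\{\ell\ge\ell_0\}$. Together
with \eqref{eq:coercive}, this shows that these sets are compact. Hence the
maximum is attained.

The concavity of such likelihoods is classical \cite{PRATT}; we verify the strict
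form. For $a<b$ let $P=F(b)-F(a)$. We have $f(a)-f(b)=\int_a^bV'f$, and $V'$ is
strictly increasing. Thus
\begin{equation}\label{eq:mean}
V'(a)P<f(a)-f(b)<V'(b)P .
\end{equation}
The first inequality also holds for $b=\infty$, and the second for $a=-\infty$.
It follows that
\begin{align*}
P^2\,\partial_a^2\log P&=f(a)\bigl(V'(a)P-f(a)\bigr)<-f(a)f(b),\\
P^2\,\partial_b^2\log P&=-f(b)\bigl(V'(b)P+f(b)\bigr)<-f(a)f(b),
\end{align*}
whereas $P^2\,\partial_a\partial_b\log P=f(a)f(b)$. So the Hessian is negative
definite. The second line with $a=-\infty$ gives $(\log F)''<0$. Hence each
$\log p$ is a strictly concave function of the slacks of its edges. By
Lemma~\ref{lem:overlap}, the linear map $\theta\mapsto(z_e(\theta))_e$ is
injective. Therefore $\ell$ is strictly concave, and the maximizer is unique.

\subsubsection{Davidson's model}
Existence follows from \eqref{eq:coercive}. The second derivative of
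$\log p_{i,j,k}$ in a direction $v$ is minus the variance of $\eta_a(v)$, where
$a$ has the distribution $(p_{i,j,a})_{a=1}^s$. If $v\ne0$, then by
Lemma~\ref{lem:overlap} some decision has $\eta_k(v)\ne\eta_{k-1}(v)$, and its
variance is positive. Again $\ell$ is strictly concave, and the maximizer is
unique.

\subsection{Necessity}\label{app:nec}
We show that if a condition fails, then every parameter can be replaced by a
different one without decreasing $\ell$. This excludes a unique maximizer. The
shortest path step in the next lemma is taken from \cite{GMOM}.

\begin{lemma}\label{lem:direction}
If B or C fails, there is a nonzero $v\in\R^\kappa$ with $g_l(v)\ge0$ for all $l$
and $z_e(v)\ge0$ for all $e$.
\end{lemma}
\begin{proof}
If B fails, there is a nonempty proper set $S$ of nodes that no edge enters. Take
$d=0$ and $m_i=\mathbf 1_S(i)-\mathbf 1_S(1)$.

Suppose that B holds and C fails. Let $\mathcal B$ be the matrix whose columns are
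the balances of all directed cycles; it has $r$ rows. If the polyhedron
$\{y\ge0:\mathcal By\ge\mathbf 1\}$ were nonempty, it would have a vertex. A vertex
is rational and has at most $r$ nonzero coordinates, so clearing denominators
would give C. The polyhedron is thus empty. By Farkas' lemma, there is a nonzero
vector $g\ge0$ with $\langle b(C),g\rangle\le0$ for every cycle $C$.

Put $d_l=g_1+\dots+g_l$, and give an edge with label $\lambda$ the length
$-d_\lambda$. A cycle $C$ then has length $-\langle b(C),g\rangle\ge0$. Hence the
shortest distance $m_j$ from node $1$ to node $j$ is well defined, and $m_1=0$.
On an edge $i\to j$ with label $\lambda$ we have $m_j\le m_i-d_\lambda$. So
$v=(m,d)$ has the required properties.
\end{proof}

\subsubsection{Thurstone motivated models}
Suppose that A fails, so the options $k$ and $s+1-k$ are unused for some $k$ with
$(s+1)/2\le k\le s-1$. If $t_{k-1}=d_l$ with $l\ge1$, increase $d_l$ slightly.
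Otherwise $t_k=d_1$; then decrease $d_1$ slightly. In both cases only the
intervals of the options $k$ and $s+1-k$ lose points, so $\ell$ does not decrease.

If B or C fails, take $v$ from Lemma~\ref{lem:direction}. Then $\theta+v$ is in
the parameter set whenever $\theta$ is, and $\ell(\theta+v)\ge\ell(\theta)$ by
\eqref{eq:pT}.

\subsubsection{Davidson's model}
Write $\eta_{i,j,k}=(k-1)(m_i-m_j)+\beta_k$, where $\beta_k=-\sum_{h<k}t_h$. Then
$\beta_1=0$ and $\beta_k=\beta_{s+1-k}$, and
$d\mapsto(\beta_2,\dots,\beta_{r+1})$ is a linear bijection of $\R^r$. If A fails
at $k$, decrease $\beta_k=\beta_{s+1-k}$ and keep the other values. The numerators
of the observed probabilities are unchanged, and their denominators decrease.

If B or C fails, take $v$ from Lemma~\ref{lem:direction}. For each decision, all
the differences $\eta_k-\eta_a$ in \eqref{eq:pD} are nonnegative at $v$. Hence
$\ell(\theta+v)\ge\ell(\theta)$. This completes the proof of
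Theorem~\ref{thm:main}(i).

\subsection{The upper bounds}\label{app:upper}
We write the estimate as a positive combination of short integer vectors whose
slacks never have a sign opposite to those of the estimate. A weighted sum of the
likelihood equations in these directions then bounds all the coefficients at once.
Sign-compatible decompositions go back to Rockafellar \cite{ROCK}, and they
underlie the proximity theorems of integer programming \cite{CGST}. The standard
facts on polyhedra that we use can be found in \cite{SCHRIJVER}.

\begin{lemma}\label{lem:decomp}
Let $W\ge1$, and let $\mathcal L$ be a finite set of linear forms on $\R^\kappa$
whose only common zero is $0$. Suppose that each form is either
\[
m_i-m_j-\langle w,d\rangle\ \text{ with }\|w\|_1\le W,\qquad\text{or}\qquad
\langle w,d\rangle\ \text{ with }\|w\|_1\le2,
\]
where $i\ne j$ and $w\in\Z^r$. Then every $\theta\in\R^\kappa$ is a sum
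$\sum_h\alpha_hv_h$ of at most $\kappa$ terms, with $\alpha_h>0$ and
$v_h\in\Z^\kappa\setminus\{0\}$, such that:
\begin{itemize}
\item[\rm(a)] for each $\varphi\in\mathcal L$, either $\varphi(v_h)=0$ or
$\varphi(v_h)\varphi(\theta)>0$;
\item[\rm(b)] the coordinates of each $v_h$ satisfy $|d_l|\le(nW)^{r-1}$ and
$|m_i-m_j|\le(nW)^r$.
\end{itemize}
\end{lemma}
\begin{proof}
For each $\varphi\in\mathcal L$ impose $\varphi\ge0$, $\varphi\le0$ or
$\varphi=0$, according as $\varphi(\theta)$ is positive, negative or zero. This
defines a polyhedral cone that contains $\theta$ and contains no line. By
Carath\'eodory's theorem, $\theta$ is a positive combination of generators of at
most $\kappa$ extreme rays. These generators satisfy (a).

The line spanned by an extreme ray is the common zero set of some
$\mathcal L'\subseteq\mathcal L$. It remains to find on this line a nonzero integer
vector satisfying (b). Join $i$ and $j$ whenever $\mathcal L'$ contains a form
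$m_i-m_j-\langle w,d\rangle$. If the resulting undirected graph is disconnected,
take $d=0$ and let $m$ be the indicator of a component not containing node $1$.

Otherwise choose a spanning tree. Its equations are equivalent to
$m_i-m_j=\langle w_{ij},d\rangle$ for all $i,j$, with integer vectors satisfying
$\|w_{ij}\|_1\le(n-1)W$. After substitution, each remaining equation has the form
$\langle w,d\rangle=0$ with $w\in\Z^r$ and $\|w\|_1\le nW$. The solution set is a
line, so this system has rank $r-1$. If $r=1$, take $d_1=1$. If $r>1$, the signed
maximal minors of $r-1$ independent rows form a nonzero integer solution $d$, and
$|d_l|\le(nW)^{r-1}$ by Hadamard's inequality. The tree equations give an integer
vector $m$ with $|m_i-m_j|\le(n-1)W(nW)^{r-1}$.
\end{proof}

\subsubsection{Thurstone motivated models}
The weights will be values of the function
\[
\chi(x)=x\,\frac{e^{V(x)}-1}{V(x)}\quad(x>0),\qquad\chi(0)=0 .
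\]
\begin{lemma}\label{lem:chi}
{\rm(a)} If $\alpha_h>0$ and the $c_h$ are nonnegative integers, then
$\sum_hc_h\chi(\alpha_h)\le\chi\bigl(\sum_hc_h\alpha_h\bigr)$.

\noindent{\rm(b)} If $0\le x\le b<\infty$, then $\chi(x)f(b)\le\int_{b-x}^bf$.
\end{lemma}
\begin{proof}
(a) Put $x=\sum_hc_h\alpha_h$; we may assume $x>0$. If $c_h\ne0$, then
$\alpha_h\le x$. The ratio $\chi(u)/u$ increases with $u$, so
$c_h\chi(\alpha_h)\le c_h\alpha_h\chi(x)/x$. Now sum over $h$.

(b) Let $x>0$. For $0\le u\le x$, convexity gives
\[
V(b)-V(b-u)\ge V(x)-V(x-u)\ge uV(x)/x .
\]
Thus $f(b-u)\ge f(b)e^{uV(x)/x}$. Integrate over $u\in[0,x]$.
\end{proof}

Apply Lemma~\ref{lem:decomp} to $\widehat\theta$ with $W=1$, taking for
$\mathcal L$ the slacks and $g_1,\dots,g_r$. By Lemma~\ref{lem:overlap} their only
common zero is $0$. We obtain $\widehat\theta=\sum_h\alpha_hv_h$, where all
$g_l(v_h)\ge0$.

Fix one of the $N$ decisions, and let $z,z',p$ denote the values at
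$\widehat\theta$. Formula \eqref{eq:pT} is symmetric in $z$ and $z'$, so we may
name them so that $z\ge z'$. Then $z'$ is finite and $0<z\le\infty$. Let the
integers $c_h,c_h'$ be the values of the corresponding forms at $v_h$. The
derivative of $\log p$ in the direction $v_h$ is
\[
\delta_h=\frac{c_hf(z)+c_h'f(z')}{p}.
\]
If $z=\infty$, all terms containing $f(z)$ are omitted, here and below. We claim
that
\begin{equation}\label{eq:key}
\sum_h\chi(\alpha_h)\,\delta_h\le
1-\sum_{h:\,c_h'<0}\bigl(e^{V(\alpha_h)}-1\bigr).
\end{equation}

\emph{Case $z'\ge0$.} By Lemma~\ref{lem:decomp}(a), all $c_h$ and $c_h'$ are
nonnegative. Since $z=\sum_hc_h\alpha_h$ and $z'=\sum_hc_h'\alpha_h$,
Lemma~\ref{lem:chi} gives
\[
p\sum_h\chi(\alpha_h)\delta_h\le\chi(z)f(z)+\chi(z')f(z')
\le\int_0^zf+\int_0^{z'}f=p .
\]

\emph{Case $z'<0$.} Put $a=-z'$, so that $0<a<z$ and $p=\int_a^zf$. Now all
$c_h'\le0$, and
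\[
\delta_h=(c_h+c_h')\frac{f(z)}p-|c_h'|\,\frac{f(a)-f(z)}p .
\]
For finite $z$, the number $c_h+c_h'$ is a width evaluated at $v_h$, so it is a
nonnegative integer. Moreover $\sum_h(c_h+c_h')\alpha_h=z-a$. By
Lemma~\ref{lem:chi}, the first terms contribute at most $\chi(z-a)f(z)/p\le1$ to
the left side of \eqref{eq:key}. If $c_h'<0$, then $|c_h'|\ge1$ and hence
$a\ge\alpha_h$. By \eqref{eq:mean} and convexity,
\[
\frac{f(a)-f(z)}p\ge V'(a)\ge V'(\alpha_h)\ge\frac{V(\alpha_h)}{\alpha_h}.
\]
Multiplied by $\chi(\alpha_h)$, the right side becomes $e^{V(\alpha_h)}-1$. This
proves \eqref{eq:key}.

Add \eqref{eq:key} over all $N$ decisions. The left sides sum to zero, because
$\widehat\theta$ maximizes $\ell$ on an open set. By Lemma~\ref{lem:overlap}, for
each $h$ some slack is negative at $v_h$. By Lemma~\ref{lem:decomp}(a), this slack
is also negative at $\widehat\theta$, so it is the $z'$ of its decision. Every $h$
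therefore occurs on the right at least once, and
\begin{equation}\label{eq:budget}
\sum_h\bigl(e^{V(\alpha_h)}-1\bigr)\le N .
\end{equation}
Append zero coefficients until there are exactly $\kappa$ of them. The function
$e^V$ is convex and increasing on $[0,\infty)$, so Jensen's inequality and
\eqref{eq:q} yield
\[
\sum_h\alpha_h\le\kappa\,q(1+N/\kappa).
\]
Together with Lemma~\ref{lem:decomp}(b), this is \eqref{eq:upper} for \THM.

\subsubsection{Davidson's model}
Put $W=(s-1)!$ and use the coordinates $(m,\tilde d)$, where $d=W\tilde d$. For
$i\ne j$ and $a<k$,
\[
\frac{\eta_{i,j,k}-\eta_{i,j,a}}{k-a}=m_i-m_j-\langle w,\tilde d\rangle
\quad\text{with }w\in\Z^r,\ \|w\|_1\le W .
\]
These forms include all the slacks, so Lemma~\ref{lem:decomp} applies to them.
Returning to the coordinates $(m,d)$, we get $\widehat\theta=\sum_h\alpha_hv_h$
with integer vectors $v_h$ whose coordinates satisfy
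\begin{equation}\label{eq:sizeD}
|d_l|\le W^rn^{r-1},\qquad|m_i-m_j|\le W^rn^r .
\end{equation}

Fix a decision $(i,j,k)$. Write $p_a=p_{i,j,a}(\widehat\theta)$, and let $a^*$
maximize $p_a$. By Lemma~\ref{lem:decomp}(a), the numbers
$c_{h,a}=\eta_{a^*}(v_h)-\eta_a(v_h)$ are nonnegative integers. They satisfy
$\sum_hc_{h,a}\alpha_h=\log(p_{a^*}/p_a)$. The derivative of $\log p_{i,j,k}$ in
the direction $v_h$ is
\[
\delta_h=\sum_ap_ac_{h,a}-c_{h,k}.
\]
Since $e^x-1$ is superadditive on $[0,\infty)$, we have
$\sum_hc_{h,a}(e^{\alpha_h}-1)\le p_{a^*}/p_a-1$. Also
$\sum_a(p_{a^*}-p_a)\le s-1$. Hence
\[
\sum_h(e^{\alpha_h}-1)\,\delta_h\le s-1-\sum_hc_{h,k}(e^{\alpha_h}-1).
\]
Add these inequalities over all decisions. The left sides again sum to zero. By
Lemma~\ref{lem:overlap}, for each $h$ some decision has $\eta_k(v_h)<\eta_a(v_h)$
for an option $a$ adjacent to $k$, and then $c_{h,k}\ge1$. Thus
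$\sum_h(e^{\alpha_h}-1)\le(s-1)N$. As before, Jensen's inequality gives
\[
\sum_h\alpha_h\le\kappa\log\bigl(1+(s-1)N/\kappa\bigr).
\]
With \eqref{eq:sizeD}, this completes the proof of Theorem~\ref{thm:main}.
\qed

\subsection{Sharpness}\label{app:sharp}
Our examples are built from cycles that meet only in node $1$. Given nonzero
labels $\lambda_1,\dots,\lambda_u$ with $u\ge3$, take new objects
$i_1,\dots,i_{u-1}$ and put $i_0=i_u=1$. For each $a$, record the decision
$(i_{a-1},i_a,k)$ for which $t_{k-1}$ is $d_{\lambda_a}$. The resulting directed
cycle with labels $\lambda_1,\dots,\lambda_u$ is called a \emph{petal}. All its
edges have partners, except those with label $r$.

Two observations will be used. First, for fixed $d$, the slacks of a petal can be
given any values with sum $-\sum_ad_{\lambda_a}$, by choosing the strengths of the
new objects one after another. Second, Condition A holds as soon as the labels
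$-1,1,2,\dots,r$ all occur.

\subsubsection{Proof of Theorem \ref{thm:sharp}}
Note that $T\ge4$ and $n\le(18r+4)(T+1)\le28rT$. Put
\[
M=\bigl(N/(4n)\bigr)^{1/4},\qquad Q=q(M).
\]
Choose $K_s\ge s$ so large that $N\ge K_sn$ implies
\begin{equation}\label{eq:M}
M\ge4,\qquad M^3/8>28r\bigl(4s+2\log(8sM)\bigr).
\end{equation}
Then $N/n\le M^5$, so $Q\ge q(N/n)/5$ by \eqref{eq:qpower}.

\medskip\noindent\emph{Step 1: the data.}
Take the following \emph{heavy} petals.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Petal&Labels, in order&Sum of the slacks\\\hline
$P_1$&$T$ times $1$, then $T+1$ times $-1$&$d_1$\\\hline
$P_l$, $2\le l\le r$&$T$ times $l-1$, then once $-l$&$d_l-Td_{l-1}$\\\hline
$P_{r+1}$&$T$ times $r$, then $T+1$ times $-r$&$d_r$\\\hline
\end{tabular}
\end{center}
For $l=1,\dots,r$, add a \emph{light} petal $P_l'$. Its labels are the negatives
of those of $P_l$, followed by $8T$ pairs $(1,-1)$. The petals use
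$(18r+4)T\le n-1$ new objects in total. Join node $1$ to each remaining object by
a light edge with label $-1$. Below, heavy and light edges mean the edges just
listed, and not their partners.

We have listed $n+2r\le2n$ different decisions. Record each light decision once,
and distribute the rest of the $N$ decisions as evenly as possible among the heavy
ones. Each heavy decision then has multiplicity at least
$\lfloor N/(2n)\rfloor\ge M^4$. The data do not depend on the model.

The labels $-1,1,\dots,r$ all occur, so A holds. Every node lies on a petal or is
joined to node $1$ in both directions, so B holds. The slack sums of the petals
$P_l'$, weighted by $T^{r-l}$, add up to
\[
-\sum_{l=1}^rT^{r-l}(d_l-Td_{l-1})=-d_r=-(g_1+\dots+g_r).
\]
By \eqref{eq:cycle}, $\sum_lT^{r-l}b(P_l')=(1,\dots,1)$. So C holds, and the data
are evaluable.

\medskip\noindent\emph{Step 2: tail estimates.}
In \THM, $V(x+u)\ge V(x)+V(u)$ for $x,u\ge0$. Hence
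$f(x+u)\le e^{-V(x)}f(u)$, and integration gives $1-F(x)\le e^{-V(x)}/2$. In
particular, $Qf(0)\ge F(Q)-1/2\ge1/4$. It follows that
\begin{equation}\label{eq:tails}
1-F(4Q)\le\frac1{2M^4},\qquad
F(Q)-F(Q/2)\ge\frac Q2\cdot\frac{f(0)}M\ge\frac1{8M}.
\end{equation}
In \DAV{} we have $1-\Phi(Q/2)=1/(1+\sqrt M)$. So in both models
\begin{equation}\label{eq:cost}
-\log\Phi(Q/2)\ge1-\Phi(Q/2)\ge\frac1{8M}.
\end{equation}

\medskip\noindent\emph{Step 3: a reference point.}
We construct a parameter $\theta^0$ with high likelihood. Let
\[
d_1=4Q(2T+1),\qquad d_l=Td_{l-1}+4Q(T+1)\quad(2\le l\le r).
\]
Every width is then at least $d_1\ge8Q$. Choose the strengths as follows.
\begin{itemize}
\item On $P_1,\dots,P_r$, all slacks equal $4Q$.
\item On $P_{r+1}$, the first edge, which has no partner, has slack
$d_r-8TQ\ge4Q$. The other slacks equal $4Q$.
\item On $P_l'$, all slacks are equal. If $P_l$ has $u\le2T+1$ edges, their sum is
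$-4Qu$ and their number is $u+16T\ge8u$. So they lie in $[-Q/2,0]$.
\item The remaining light edges have slack $0$.
\end{itemize}
Every listed edge that has a partner has slack at most $4Q$. Hence all partners
have slack at least $4Q$.

In \THM, \eqref{eq:pT} and \eqref{eq:tails} give $p\ge1-M^{-4}$ for a heavy
decision. For a light one they give $p\ge F(-Q/2)+F(Q)-1\ge1/(8M)$. In \DAV, each
of the sums for $\eta_k-\eta_a$ in \eqref{eq:pD} consists of $z$ or $z'$ and
further nonnegative terms. Therefore $1/p\le1+(s-1)e^{-\min(z,z')}$. In both
models we conclude that $-\log p\le sM^{-4}$ for a heavy decision, and
$-\log p\le\log(8sM)$ for a light one. Since $N=4nM^4$ and $n\le28rT$,
\eqref{eq:M} yields
\begin{equation}\label{eq:ref}
-\ell(\widehat\theta)\le-\ell(\theta^0)\le4sn+2n\log(8sM)<TM^3/8 .
\end{equation}

\medskip\noindent\emph{Step 4: the estimate is large.}
Let $E$ be any set of at least $T$ heavy edges. Suppose that their mean slack at
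$\widehat\theta$ is at most $Q/2$. The function $-\log\Phi$ is convex and
decreasing. So \eqref{eq:Phi}, Jensen's inequality and \eqref{eq:cost} give
\[
-\ell(\widehat\theta)\ge M^4\sum_{e\in E}
\bigl(-\log\Phi(z_e(\widehat\theta))\bigr)\ge\frac{M^4|E|}{8M}\ge\frac{TM^3}8 .
\]
This contradicts \eqref{eq:ref}. Hence every such set has mean slack greater than
$Q/2$.

For $E=P_1$ we get $\widehat d_1>TQ$. For $E=P_l$ with $2\le l\le r$ we get
$\widehat d_l>T\widehat d_{l-1}$. Thus $\widehat d_r>T^rQ$. Finally, the first $T$
edges of $P_{r+1}$ lead from node $1$ to some node $j$, and their slack sum
$\widehat m_1-\widehat m_j-T\widehat d_r$ is positive. Therefore
$\widehat m_1-\widehat m_j>T^{r+1}Q$. As $Q\ge q(N/n)/5$, the theorem follows.
\qed

\subsubsection{Proof of Proposition \ref{prop:cycles}}
Every $b\in\Z^r$ is the balance of a petal that contains all nonzero labels. Start
with two copies of each of $\pm1,\dots,\pm r$, which have total balance zero. The
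$l$-th unit vector is contributed by the pair of labels $l,-(l-1)$ if $l\ge2$, and
by the label $1$ if $l=1$. Add $|b_l|$ copies of these labels, with reversed signs
if $b_l<0$.

Given $b^1,\dots,b^J\in\Z^r$, form a data set from such petals. It satisfies A and
B. No petal can be traversed backwards, since it contains the label $r$. So the
only other directed cycles are pairs of partners. Their slack sum is a width, so
by \eqref{eq:cycle} their balance has no positive coordinate. By
Theorem~\ref{thm:main} and the alternative used in Lemma~\ref{lem:direction}, the
data are evaluable if and only if the system
\begin{equation}\label{eq:system}
g\ge0,\qquad\langle b^j,g\rangle\le0\quad(j=1,\dots,J)
\end{equation}
has only the zero solution.

(i) Take the $r$ unit vectors. The data are evaluable. For each $l$, only one
cycle has a positive $l$-th coordinate, and these $r$ cycles are different. So
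Condition C needs all of them.

(ii) Conditions A and B can be checked in polynomial time. If they hold, then by
Lemmas \ref{lem:overlap} and \ref{lem:direction}, C fails exactly when the linear
system $z_e\ge0$, $g\ge0$, $\sum_lg_l=1$ is solvable. (By B, a solution of the
inequalities with $g=0$ is zero.) Solvability of linear systems is in $\mathsf P$
\cite{SCHRIJVER}.

Evaluating a Boolean circuit with AND and NOT gates on a given input is
$\mathsf P$-complete \cite{LADNER}. We use its standard encoding by linear
inequalities. Take nonnegative variables $x_0$ and $x_u\le x_0$, where $u$ runs
over the inputs and gates, and require:
\begin{itemize}
\item $x_u=x_0$ for a true input, and $x_u=0$ for a false one;
\item $x_u=x_0-x_a$ if $u$ is the negation of $a$;
\item $x_u\le x_a$, $x_u\le x_{a'}$ and $x_u\ge x_a+x_{a'}-x_0$ if $u$ is the
conjunction of $a$ and $a'$;
\item $x_u=0$ for the output gate.
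\end{itemize}
In a nonzero solution $x_0>0$, and by induction $x_u/x_0$ is the truth value of
$u$. So a nonzero solution exists if and only if the output is false. The system
has the form \eqref{eq:system} with bounded integer coefficients, where $r$ is the
number of variables. With $s=2r+1$, the corresponding petals can be written down
in logarithmic space. The resulting data are evaluable if and only if the output
is true. \qed

\end{document}
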